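# Sharp Burn-In for Fast Rates in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Schlaginhaufen and Kamgarpour (2026) showed that entropy-regularized min-max inverse reinforcement learning (Min-Max-IRL) attains a fast rate after a burn-in of order $T^2\kappa\nu d$ demonstrations. Here $T$ is the horizon, $d$ the number of features, $\kappa\ge d$ a condition number, and $\nu$ a noise level. We show that this single threshold splits into three, none of which grows polynomially with the horizon. The excess KL risk needs $\kappa\nu\log d$ demonstrations, up to a factor $\log^2d$ for long stochastic horizons, and no reward estimator does better. The parameter error needs $\kappa\nu d^{1/3}$ for interior parameters, and $\kappa\nu d$ once boundary parameters are allowed. Our upper bounds cover Borel spaces, stochastic dynamics and misspecified experts. Under misspecification, no method based on empirical feature expectations avoids the factor $d^{1/3}$. In the well-specified deterministic setting, another estimator needs only $\kappa\log^3d$ demonstrations, so Min-Max-IRL is polynomially suboptimal there.

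## 1 Introduction

Inverse reinforcement learning (IRL) explains demonstrations by a reward under which the demonstrated behavior is optimal. Demonstrations are usually scarce, so a convergence rate is useful only if we also know when it starts to hold.

For linear rewards, Schlaginhaufen and Kamgarpour (2026), henceforth SK, prove that the excess KL risk and the squared parameter error of Min-Max-IRL are of order $d_\star/n$, where $d_\star$ is an effective dimension. They also show that the parameter rate is optimal for large $n$ in the well-specified deterministic setting. However, their bound requires $n\gtrsim T^2\kappa d_\star$, or $n\gtrsim\kappa d_\star$ under deterministic dynamics. In the well-specified case this is at least quadratic in $d$. Their bound without burn-in pays factors that grow with the radius of the parameter set.

The condition comes from confining the estimator to an ellipsoid on which the Hessian is nearly constant (Bach, 2010; Ostrovskii and Bach, 2021). Similar conditions appear for exponential families (Barron and Sheu, 1991; Kakade et al., 2010) and regularized risk minimization (Marteau-Ferey et al., 2019). Near-linear thresholds are known under sub-Gaussian assumptions throughout the ellipsoid (Ostrovskii and Bach, 2021), and for logistic regression with Gaussian or regular design (Chardon et al., 2024). These results do not cover general bounded features. Moreover, under stochastic dynamics the trajectory laws need not form an exponential family in the reward parameter.

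In this paper, we determine how far the burn-in can be reduced under SK's own assumptions.

**Contributions**

1. In Section 3.2, we analyze Min-Max-IRL outside that ellipsoid. This removes the polynomial horizon dependence and reduces the factor $d$ to a logarithmic one for the excess risk, and to $d^{1/3}$ for interior parameter estimation (Theorem 3.2).
2. In Section 3.3, we prove lower bounds for all three thresholds (Theorems 3.3–3.5). The $d^{1/3}$ bound extends to every estimator that sees only the empirical feature expectation.
3. In Section 3.4, we give an estimator with near-optimal burn-in in the well-specified deterministic setting (Theorem 3.6). We also show that the horizon dependence cannot be removed for maximum likelihood IRL (Proposition 3.7).

## 2 Problem Statement

### 2.1 Notation

We write $\|x\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $y_\pm=\max\{\pm y,0\}$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive universal constants. The symbols $\lesssim$ and $\asymp$ hide universal constants.

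### 2.2 MDP Setup

We use SK's setting: a known MDP with horizon $T$, Borel state and action spaces, and a finite reference measure $\lambda$ on actions. The dynamics are *deterministic* if the initial state and all transitions are.

Rewards are $\langle\theta,\phi_t(s,a)\rangle$, where $\theta\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B_\theta\}$ and $\|\sum_{j\ge t}\phi_j\|\le B_\phi$ for all $t$. The feature return of a trajectory is $\phi(\tau)=\sum_t\phi_t(s_t,a_t)$.

Rescaling $\theta$ lets us set the temperature to one. The soft-optimal values and policy densities are then given by $V_{T+1,\theta}=0$ and
$$Q_{t,\theta}=\langle\theta,\phi_t\rangle+\mathbb P_tV_{t+1,\theta},\qquad V_{t,\theta}=\log\int e^{Q_{t,\theta}}\,d\lambda,\qquad p_{t,\theta}=e^{Q_{t,\theta}-V_{t,\theta}}.$$
Let $P_\theta$ be the induced trajectory law and $J(\theta)=\mathbb E\,V_{1,\theta}(s_1)$.

### 2.3 Optimization Objectives

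We observe $n$ independent expert trajectories $\tau^1,\dots,\tau^n$. Their feature returns have mean $\phi^{\mathsf E}$, covariance $\Sigma$ and empirical mean $\hat\phi$. The population and empirical risks are
$$L(\theta)=J(\theta)-\langle\theta,\phi^{\mathsf E}\rangle,\qquad \hat L(\theta)=J(\theta)-\langle\theta,\hat\phi\rangle .$$
Their minimizers over $\Theta$ are $\theta_\star$ and the Min-Max-IRL estimator $\hat\theta$. If the expert has finite entropy, $L(\theta)-L(\theta_\star)$ is the excess trajectory-level KL risk (SK, Section 3). The problem is *well-specified* if the expert's law is $P_{\theta_\star}$.

Maximum likelihood IRL (MLE-IRL) instead minimizes the empirical mean of
$$-\sum_t\log p_{t,\theta}(a_t\mid s_t)=J(\theta)-\langle\theta,\phi(\tau)\rangle+\sum_t\Big(V_{t,\theta}(s_t)-\mathbb E[V_{t,\theta}(s_t)\mid s_{t-1},a_{t-1}]\Big).\tag{1}$$
This identity follows by telescoping (SK, Lemma A.5). It shows that the two estimators coincide under deterministic dynamics.

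## 3 Statistical Guarantees

### 3.1 Setup

As in SK, we assume $\mathsf H:=\nabla^2J(\theta_\star)\succeq\lambda_\star I$ with $\lambda_\star>0$, and set $d_\star=\operatorname{tr}(\Sigma\mathsf H^{-1})$.

**Definition 3.1.** For $\nu,k\ge1$, an instance has *type* $(\kappa,\nu,k)$ if
$$B_\phi^2/\lambda_\star\le\kappa,\qquad\Sigma\preceq\nu\mathsf H,\qquad d_\star\le\nu k.$$

One may always take $k=d$, and both $d$ and $d_\star$ are at most $\kappa$. Well-specified deterministic instances have $\nu=1$. The table summarizes the sample size at which Min-Max-IRL reaches error $O(\nu d/n)$ with constant confidence, uniformly over instances of type $(\kappa,\nu,d)$ and over $B_\theta$.

| Error | Sufficient (SK, Theorem 4.4) | Necessary and sufficient |
|---|---|---|
| Excess KL risk | $T^2\kappa\nu d$ | $\kappa\nu\log d$ |
| Parameter error, interior $\theta_\star$ | $T^2\kappa\nu d$ | $\kappa\nu d^{1/3}$ |
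| Parameter error, arbitrary $\theta_\star$ | $T^2\kappa\nu d$ | $\kappa\nu d$ |

In the first row, our upper bound has an extra factor $\min\{T,\log d\}^2$ under stochastic dynamics. In the second row, it assumes $\log\kappa\lesssim d^{1/3}$.

### 3.2 Upper Bound for Min-Max-IRL

**Theorem 3.2.** Consider an instance of type $(\kappa,\nu,k)$ and $\delta\in(0,1)$. Define
$$\varepsilon_n=\frac{\nu\,(k+\log(e/\delta))}{n},\qquad \ell=\log(ek/\delta),\qquad\omega=\min\{T,\ell\},$$
and take $\omega=1$ instead if the dynamics are deterministic. If $n\ge C\kappa\nu\omega^2\ell$, then with probability at least $1-\delta$:

1. *(Excess risk)* $L(\hat\theta)-L(\theta_\star)\lesssim\varepsilon_n$.
2. *(Arbitrary parameters)* $\|\hat\theta-\theta_\star\|_{\mathsf H}^2\lesssim\varepsilon_n+\kappa\varepsilon_n^2$.
3. *(Interior parameters)* Suppose also that $n\ge C\kappa\nu\log(e\kappa/\delta)$ and that $\theta_\star$ is *interior*, meaning that $\Theta\supseteq\{\theta:\|\theta-\theta_\star\|_{\mathsf H}^2\le C\varepsilon_n\}$. Then
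$$\|\hat\theta-\theta_\star\|_{\mathsf H}^2\lesssim\varepsilon_n+\frac{\kappa^3\nu^4k^2}{n^4}.$$

*Proof sketch.* Let $u=\mathsf H^{-1}(\hat\phi-\phi^{\mathsf E})$, and let $X$ be the cumulative advantage of the reward with parameter $u$. If $1+X$ were positive, reweighting $P_{\theta_\star}$ by it would define a history-dependent policy that absorbs the sampling error exactly.

Bounding $X$ on every trajectory costs a factor $k$ in sample size. We instead truncate $X$ in a way that preserves the dynamics, which costs only logarithms. The resulting policy gives a global lower bound on $\hat L$, and Parts 1 and 2 follow.

In the interior, this bound is attained at $\theta_\star+u$ up to an error of order $\mathbb EX^4\lesssim\kappa\nu^2k/n^2$. Far from that point, $\hat L$ grows with slope at least of order $\kappa^{-1/2}$. Dividing the error by the slope gives the last term of Part 3. Appendix A contains the full proof. ∎

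### 3.3 Lower Bounds

Throughout this subsection, $\nu\ge1$, $d\ge C$ and $\kappa\ge C\nu d$. All MDPs are finite and have horizon one. They may depend on $n$, and their dynamics are deterministic when $\nu=1$. The proofs are in Appendix B.

**Theorem 3.3 (Interior parameters).** Let $C\kappa\nu\log d\le n\le c\kappa\nu\sqrt d$. There is an MDP for which the following hold whenever $B_\theta$ is large enough.

1. For a well-specified expert of type $(\kappa,\nu,d)$ with $\theta_\star=0$, with probability at least $0.9$,
$$\|\hat\theta-\theta_\star\|_{\mathsf H}^2\gtrsim\frac{\kappa^3\nu^4d^2}{n^4}.$$
2. Consider any randomized estimator that depends on the data only through $\hat\phi$. For some possibly misspecified expert of type $(\kappa,\nu,d)$ with interior $\theta_\star$, it obeys the same lower bound with probability at least $0.45$.

This bound is much larger than $\nu d/n$ when $n\ll\kappa\nu d^{1/3}$. The KL risk is already of order $\nu d/n$ in that range, so the equivalence between KL divergence and parameter error in SK's Theorem 4.4 also fails there.

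The mechanism is an incidental-parameter bias in the spirit of Neyman and Scott (1948). Fitting the noise in one coordinate increases the total probability of the associated actions, whatever the sign of the noise. These increases add up over the coordinates and push on one shared weight. The curvature in that weight comes mostly from a single rare action, and it is lost once that action's probability has been pushed to zero.

**Theorem 3.4 (Boundary parameters).** Let $\kappa\nu\le n\le c\kappa\nu d$. There is a well-specified instance of type $(\kappa,\nu,d)$ with $\|\theta_\star\|=B_\theta$ such that, with probability at least $0.9$,
$$\|\hat\theta-\theta_\star\|_{\mathsf H}^2\gtrsim\frac{\nu d}{n}\sqrt{\frac{\kappa\nu d}{n}}.$$

SK allow boundary parameters, so the factor $\kappa d_\star$ in the burn-in of their parameter bound cannot be reduced.

**Theorem 3.5 (All estimators).** Let $n\le c\kappa\nu\log d$ and $M>0$. There are a deterministic MDP and a radius $B_\theta$ with the following property. For every reward estimator, some expert of type $(\kappa,\nu,d)$ makes both its excess risk and its squared parameter error exceed $M$ with probability at least $0.9$. For $\nu=1$, this expert is well-specified.

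### 3.4 Implications for the Choice of Estimator

In the examples behind Theorems 3.3 and 3.4, Min-Max-IRL discards an action that occurs in the data. We can prevent this by requiring the fitted law to cover the empirical tails.

Let $\hat P$ be the empirical law, $\hat\Sigma$ the empirical covariance of $\phi(\tau)$, and $f_v(\tau)=\langle v,\phi(\tau)-\hat\phi\rangle_-$. Let $\tilde\theta$ minimize $\|\nabla J(\theta)-\hat\phi\|_{\hat\Sigma^{-1}}$ over $\theta\in\Theta$ subject to
$$\|f_v\|_{L^2(P_\theta)}\ge\|f_v\|_{L^2(\hat P)}-\tfrac1{10}\|v\|_{\hat\Sigma}\qquad\text{for all }v\in\mathbb R^d.\tag{2}$$
Set $\tilde\theta=0$ if $\hat\Sigma$ is singular or (2) is infeasible.

**Theorem 3.6.** In the well-specified deterministic setting, let $n\ge C\kappa(\log^3(ed)+\log(e/\delta))$. For every $\theta_\star\in\Theta$, with probability at least $1-\delta$,
$$\|\tilde\theta-\theta_\star\|_{\mathsf H}^2\lesssim\frac{d+\log(e/\delta)}{n}.$$

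For $\kappa\asymp d$, this estimator needs $d\log^3d$ demonstrations. Min-Max-IRL and MLE-IRL need $d^{4/3}$ in the interior and $d^2$ at the boundary.

Under stochastic dynamics, SK (Remark D.9) observe that MLE-IRL has the smaller effective dimension when the problem is well-specified. Under misspecification the comparison can reverse, and Theorem 3.2 has no analogue for MLE-IRL.

**Proposition 3.7.** For every $T\ge C$, there is an instance of type $(4,1,1)$ with four states, two actions and $d=1$ on which Min-Max-IRL is exact for all $n\ge1$, while with probability at least $0.9$,
$$\|\hat\theta^{\mathsf{MLE}}-\theta_\star\|_{\mathsf H}^2\gtrsim\min\{1,T/n\}.$$

Both results are proved in Appendix C.

## 4 Conclusion

Min-Max-IRL can imitate at the fast rate long before it recovers the reward at that rate. The worst-case delay is polynomial in the dimension and depends on whether the parameter constraint is active.

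Three questions remain. We do not know whether the factor $\omega^2\le\ell^2$ in Theorem 3.2 is needed. At the boundary, our bounds identify the threshold but not the exact error below it. Finally, we have no efficient algorithm for (2), and no extension of Theorem 3.6 to stochastic dynamics.

## References

- F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.
- A. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. *Ann. Statist.*, 1991.
- O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.
- H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.
- R. Gundy. A decomposition for $L^1$-bounded martingales. *Ann. Math. Statist.*, 1968.
- S. Kakade, O. Shamir, K. Sridharan and A. Tewari. Learning exponential families in high-dimensions: strong convexity and sparsity. *AISTATS*, 2010.
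- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- U. Marteau-Ferey, D. Ostrovskii, F. Bach and A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019.
- J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
- D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.*, 2021.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.
- A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

## Appendix A: Upper Bound for Min-Max-IRL

We write $P=P_{\theta_\star}$. The symbols $\mathbb E$ and $\|\cdot\|_p$ refer to a fresh trajectory $\tau\sim P$, and $\mathbf E$ denotes expectation over the data. For a martingale $X$, let $X_t$ be its partial sums and $X^*=\max_t|X_t|$.

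Besides Doob's inequalities, we use two standard results.

- **Rosenthal's inequality** (Pinelis, 1994). For i.i.d. centered $y_i$ and $p\ge2$,
$$\mathbf E\Big|\tfrac1n\sum_i y_i\Big|^p\le C^p\Big[(p\,\mathbf Ey_1^2/n)^{p/2}+p^pn^{1-p}\,\mathbf E|y_1|^p\Big].$$
- **Talagrand's inequality** (Bousquet, 2002). Let $\Delta$ be the supremum of the absolute empirical means over a separable class of centered functions, bounded by $b$ and with variance at most $\sigma^2$. With probability at least $1-e^{-y}$, we have $\Delta\le2\mathbf E\Delta+C(\sigma\sqrt{y/n}+by/n)$.

### A.1 Action and Transition Martingales

Let $\mathcal F_0$ be trivial, $\mathcal F_{t-1/2}=\sigma(s_1,a_1,\dots,s_t)$ and $\mathcal F_t=\sigma(s_1,a_1,\dots,s_t,a_t)$. An *action martingale* is a sum of bounded martingale differences over the steps $\mathcal F_{t-1/2}\to\mathcal F_t$. A *transition martingale* is such a sum over the steps $\mathcal F_{t-1}\to\mathcal F_{t-1/2}$.

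The two classes are orthogonal in $L^2(P)$. A transition martingale has mean zero under every $P_\theta$, because these laws are equivalent and share their transition kernels.

Define
$$A_t=\mathbb E[\phi(\tau)\mid\mathcal F_t]-\mathbb E[\phi(\tau)\mid\mathcal F_{t-1/2}],\qquad Z=\sum_tA_t,\qquad Z_w=\langle w,Z\rangle.$$
By SK (Lemma A.10), $\nabla J(\theta_\star)=\mathbb E\phi(\tau)$ and $\mathsf H=\mathbb EZZ^\top$. Let
$$\Lambda(w)=J(\theta_\star+w)-J(\theta_\star)-\langle w,\nabla J(\theta_\star)\rangle\ge0.$$

**Lemma A.1.** Let $G$ be an action martingale with $|G|\le1/2$, and let $W-Z_w$ be a transition martingale. Then
$$\mathbb E[GZ_w]-\mathbb E[(1+G)\log(1+G)]\le\Lambda(w)\le\mathbb Ee^W-1.$$

*Proof.* Let $Q=P_{\theta_\star+w}$ and $Y=\log(dQ/dP)$. By (1), $Y-Z_w+\Lambda(w)$ is a transition martingale. Orthogonality gives $\mathbb E[(1+G)Y]=\mathbb E[GZ_w]-\Lambda(w)$. The first inequality is therefore the statement $D_{\mathsf{KL}}((1+G)P,Q)\ge0$.

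Taking expectations under $Q$ gives $\Lambda(w)=\mathbb E_Q[W-Y]$. By Jensen's inequality, this is at most $\log\mathbb Ee^W\le\mathbb Ee^W-1$. ∎

The next lemma is a variant of Gundy's (1968) decomposition.

**Lemma A.2 (Truncation).** For every action martingale $X$, there is an action martingale $g$ with $|g|\le1/4$ and $\|X-g\|_2^2\le32^p\,\mathbb E|X|^p$ for all $p\ge2$.

*Proof.* Let $x_t$ be the increments of $X$. The map $f\mapsto(\mathbb E[f|\mathcal F_t]-\mathbb E[f|\mathcal F_{t-1/2}])_t$, from $L^p(P)$ to $L^p(P\otimes\text{counting measure})$, has norm at most $1$ for $p=2$ and at most $2$ for $p=\infty$. Riesz–Thorin interpolation gives $\sum_t\mathbb E|x_t|^p\le2^{p-2}\mathbb E|X|^p$.

Set $b=1/16$. Let $Y$ be the action martingale with increments
$$y_t=x_t\mathbb 1\{|x_t|>b\}-\mathbb E[x_t\mathbb 1\{|x_t|>b\}\mid\mathcal F_{t-1/2}].$$
Then $|x_t-y_t|\le2b$ and $\mathbb EY^2\le b^{2-p}\sum_t\mathbb E|x_t|^p\le32^{p-2}\mathbb E|X|^p$.

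Let $\sigma$ be the first time that $|X_t-Y_t|>2b$, or $T$ if there is none. Put $g=X_\sigma-Y_\sigma$, so that $|g|\le4b$. By orthogonality,
$$\|X-g\|_2^2=\mathbb E(X-X_\sigma)^2+\mathbb EY_\sigma^2\le\mathbb E[X^2\mathbb 1\{\sigma<T\}]+\mathbb EY^2.$$
If $\sigma<T$, then either $X^*>b$ or $|X|\le b<Y^*$. By Doob's inequalities, the first term on the right is at most
$$b^{2-p}\mathbb E(X^*)^p+b^2P(Y^*>b)\le4\cdot16^{p-2}\mathbb E|X|^p+\mathbb EY^2.$$
Adding the bounds proves the claim. ∎

The following John–Nirenberg argument removes the horizon. Let $\omega_p=\min\{p,T\}$, or $\omega_p=1$ under deterministic dynamics.

**Lemma A.3.** For every matrix $M$, every $b\ge\|M\|_{\rm op}B_\phi$ and every $p\ge2$,
$$\mathbb E\|MZ\|^p\le(C\omega_p)^p\,b^{p-2}\,\mathbb E\|MZ\|^2.$$

*Proof.* We have $\|MZ\|\le2Tb$, and $\|MZ\|\le2b$ under deterministic dynamics. It remains to prove the bound with $p$ in place of $\omega_p$.

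The increments satisfy $\|MA_t\|\le2b$. By orthogonality, $\mathbb E[\sum_{j>t}\|MA_j\|^2\mid\mathcal F_t]\le b^2$. Let $U$ be the largest norm of a partial sum. Stopping at the first passage above $y$ and applying Doob's inequality afterwards gives $P(U>y+4b)\le P(U>y)/4$. Hence $P(U>(1+4j)b)\le4^{-j}b^{-2}\mathbb E\|MZ\|^2$, and
$$\mathbb E\|MZ\|^p\le b^{p-2}\,\mathbb E\|MZ\|^2\Big(1+\sum_{j\ge0}(5+4j)^p4^{-j}\Big).$$
The last factor is at most $(Cp)^p$. ∎

In particular,
$$\mathbb EZ_v^4\le C\kappa\|v\|_{\mathsf H}^4.\tag{3}$$

**Corollary A.4.** Let $\eta_0=c/\sqrt\kappa$. For every $v$ and $\eta\in[0,\eta_0]$, there is an action martingale $h$ with
$$|h|\le1/4,\qquad\|h\|_2\le3\eta,\qquad\mathbb E[hZ_v]\ge\eta\|v\|_{\mathsf H}.$$

*Proof.* For $v\neq0$, truncate $2\eta Z_v/\|v\|_{\mathsf H}$. By Lemma A.2 with $p=4$ and by (3), the squared truncation error is at most $C\kappa\eta^4\le\eta^2$. ∎

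### A.2 Deterministic Bounds

Let $u=\mathsf H^{-1}(\hat\phi-\phi^{\mathsf E})$ and $X=Z_u$. For integer and half-integer $t$, let $N_t=\mathbb E[\langle u,\phi(\tau)\rangle\mid\mathcal F_t]$. Define
$$\zeta^2=\inf_{p\ge2}64^p\,\mathbb E|X|^p,\qquad\Gamma=\mathbb EX^4+\mathbb E\big[e^{2N^*}\mathbb 1\{N^*>1\}\big].$$
Then $\zeta$ bounds the truncation errors of both $X$ and $2X$. Also $\zeta\le64\|u\|_{\mathsf H}$ and $\zeta\le64^2\sqrt\Gamma$.

**Proposition A.5.** If $\zeta\le\eta_0/2$, then
$$L(\hat\theta)-L(\theta_\star)\lesssim\|u\|_{\mathsf H}^2,\qquad\|\hat\theta-\theta_\star\|_{\mathsf H}\lesssim\|u\|_{\mathsf H}+\sqrt\kappa\,\|u\|_{\mathsf H}^2.$$
If also $\nabla L(\theta_\star)=0$ and $\theta_\star+u\in\Theta$, then $\|\hat\theta-\theta_\star-u\|_{\mathsf H}\lesssim\sqrt\Gamma+\sqrt\kappa\,\Gamma$.

*Proof.* We may assume $u\ne0$.

*Step 1 (Arbitrary parameters).* Let $w=\hat\theta-\theta_\star$. Optimality of $\theta_\star$ and of $\hat\theta$ gives
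$$0\le\Lambda(w)\le L(\hat\theta)-L(\theta_\star)\le\langle w,\hat\phi-\phi^{\mathsf E}\rangle=\mathbb E[XZ_w].$$
Apply Lemma A.1 with $G=g+h$, where $g$ truncates $2X$ and $h$ comes from Corollary A.4 for the direction $w$. Since $(1+G)\log(1+G)\le G+G^2$, we obtain
$$\mathbb E[XZ_w]+(\eta-\zeta)\|w\|_{\mathsf H}\le\big(2\|u\|_{\mathsf H}+\zeta+3\eta\big)^2.$$
The choice $\eta=\zeta$ gives the first claim. The choice $\eta=\min\{\eta_0,128\|u\|_{\mathsf H}\}\ge2\zeta$ gives the second.

*Step 2 (An upper bound at $u$).* Let $\sigma$ be the first time that $|X_t|>1$, or $\infty$ if there is none. Define
$$W=X+\sum_{t=1}^T\mathbb 1\{t>\sigma\}(N_{t-1/2}-N_{t-1}).$$
Then $W-X$ is a transition martingale, so $\Lambda(u)\le\mathbb Ee^W-1$. If $X^*\le1$, then $W=X$. Otherwise $W=X_{\sigma-1}+N_T-N_{\sigma-1/2}$, and so $|W|\le1+2N^*$.

*Step 3 (Interior parameters).* Let $v=w-u$. The inequality $\hat L(\hat\theta)\le\hat L(\theta_\star+u)$ reads
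$$\Lambda(u+v)\le\Lambda(u)+\mathbb E[XZ_v].$$
Now let $G=g+h$, where $g$ truncates $X$ and $h$ comes from Corollary A.4 for the direction $v$. By orthogonality, $\mathbb E[GX]=\mathbb E[(1+G)W]$. Lemma A.1 and Step 2 give
$$(\eta-\zeta)\|v\|_{\mathsf H}\le\mathbb E[(G-X)Z_v]\le\mathbb E\,\mathsf{kl}(1+G,e^W),$$
where $\mathsf{kl}(a,b)=a\log(a/b)-a+b\le(a-b)^2/b$.

On $\{X^*\le1\}$ we have $|e^X-1-X|\le X^2$, so the integrand is at most $9((g-X)^2+h^2+X^4)$. On $\{X^*>1\}$ it is at most $3e^{|W|}\le3e^{1+2N^*}$. Since $P(X^*>1)\le\mathbb EX^4$, this second event contributes $O(\Gamma)$. Hence
$$(\eta-\zeta)\|v\|_{\mathsf H}\lesssim\eta^2+\Gamma.$$
Taking $\eta=\min\{\eta_0,2\cdot64^2\sqrt\Gamma\}\ge2\zeta$ completes the proof. ∎

### A.3 Proof of Theorem 3.2

Let $x=n/(\kappa\nu)$ and $\ell_\delta=\log(e/\delta)\le x$.

*Step 1 (Moments).* For fixed $\tau$, the variable $X$ is the average of $y_i=\langle\phi(\tau^i)-\phi^{\mathsf E},\mathsf H^{-1}Z\rangle$. Apply Rosenthal's inequality and integrate over $\tau$.

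For the variance term, use Lemma A.3 with $M=\Sigma^{1/2}\mathsf H^{-1}$ and $b=\sqrt{\kappa\nu}$. For the other term, use it with $M=(\phi(\tau^i)-\phi^{\mathsf E})^\top\mathsf H^{-1}$ and $b=2\kappa$. In both cases the second moment averages to $d_\star\le\nu k$. Thus, for $2\le p\le x$,
$$\mathbf E\,\mathbb E|X|^p\le(C\omega_p)^p\big[(p/x)^{p/2}+p^px^{1-p}\big]\frac k\kappa\le\Big(\frac{Cp\,\omega_p^2}{x}\Big)^{p/2}\frac k\kappa.\tag{4}$$
Take $p=4\ell$. Since $x\ge C\omega^2\ell$, Markov's inequality gives $\zeta\le\eta_0/2$ with probability at least $1-\delta/4$.

*Step 2 (Parts 1 and 2).* We have $\mathbf E\|u\|_{\mathsf H}^2=d_\star/n$. Talagrand's inequality with $\sigma^2=\nu$ and $b=2\sqrt\kappa$ gives
$$\|u\|_{\mathsf H}^2\lesssim\varepsilon_n\tag{5}$$
with probability at least $1-\delta/4$. This uses only $n\ge\kappa\ell_\delta$. Proposition A.5 now proves Parts 1 and 2.

*Step 3 (Part 3).* By (3), the norm $v\mapsto\|Z_v\|_4$ is at most $C\kappa^{1/4}\|v\|_{\mathsf H}$. Apply Talagrand's inequality to this norm of $u$, and bound its mean by (4) with $p=4$. With probability at least $1-\delta/4$,
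$$\mathbb EX^4\lesssim\frac{k+\ell_\delta^2}{\kappa x^2}.$$

For fixed $\tau$, the variable $N_T$ is an average of $n$ independent centered terms, each bounded by $2\kappa$ and of variance at most $\kappa\nu$. Hence $\mathbf Ee^{\alpha|N_T|}\le2e^{\alpha^2/x}$ for $\alpha=x/2$. Doob's inequality gives $\mathbb Ee^{\alpha N^*}\le4\mathbb Ee^{\alpha|N_T|}$, so
$$\mathbf E\,\mathbb E\big[e^{2N^*}\mathbb 1\{N^*>1\}\big]\le e^{2-\alpha}\,\mathbf E\,\mathbb Ee^{\alpha N^*}\le8e^{2-x/4}.$$
For $x\ge C\log(e\kappa/\delta)$, the inner expectation is therefore at most $1/(\kappa x^2)$ with probability at least $1-\delta/4$.

Interiority gives $\nabla L(\theta_\star)=0$ and, by (5), $\theta_\star+u\in\Theta$. Proposition A.5 yields
$$\|\hat\theta-\theta_\star\|_{\mathsf H}^2\lesssim\varepsilon_n+\Gamma+\kappa\Gamma^2\lesssim\varepsilon_n+\frac{k^2}{\kappa x^4},$$
where we used $\ell_\delta\le x$ and $\varepsilon_n=(k+\ell_\delta)/(\kappa x)$. ∎

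## Appendix B: Lower Bounds

### B.1 A Common Construction

Let $m=d-1$, $q=100/\kappa$ and $\mu=nq$. Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^d$. The initial state $s$ equals each of $\pm e_1,\dots,\pm e_m$ with probability $(\nu-1)q/2$, and equals $0$ otherwise.

The features are $\phi(s,a)=s+\psi(a)$, and the expert ignores the state. For parameters $\gamma\in[0,1/2]$, $K\in[1,m]$ and $R>0$, the actions are as follows.

| Action $a$ | $\psi(a)$ | Expert probability $\pi^{\mathsf E}(a)$ |
|---|---|---|
| $(j,\pm)$ for $1\le j\le m$ | $\pm e_j+\gamma e_0$ | $q$ each |
| $*$ | $e_0$ | $Kq$ |
| $\dagger$ (only in B.2) | $-e_0$ | $qe^{-R}$ |
| $\varnothing$ | $0$ | the remainder $p_0\ge1/2$ |

Setting $\lambda(a)=\pi^{\mathsf E}(a)e^{-\langle\theta_\star,\psi(a)\rangle}$ makes the expert soft-optimal for $\theta_\star$. Since $s$ is centered, $J(\theta)=\log\sum_a\lambda(a)e^{\langle\theta,\psi(a)\rangle}$.

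By Cauchy–Schwarz, every action distribution satisfies
$$\operatorname{Cov}(\psi)\succeq\Pr(\varnothing)\,\mathbb E\psi\psi^\top.\tag{6}$$
Hence $\mathsf H\succeq q\operatorname{diag}(K/2,1,\dots,1)$, and $\Sigma=\mathsf H+(\nu-1)q\operatorname{diag}(0,1,\dots,1)\preceq\nu\mathsf H$. With $B_\phi^2=5$, the instance has type $(\kappa,\nu,d)$.

Let $D_j=n\hat\phi_j$ for $j\ge1$, and $V=(\nu+1)\mu$. In both theorems $\mu\ge100\nu$. We have $\mathbf ED_j^2=V$ and $\mathbf ED_j^4\le3V^2+4V\le5V^2$, so Hölder's inequality gives $\mathbf E|D_j|\ge\sqrt{V/5}$.

The Efron–Stein inequality, applied by deleting one demonstration, gives $\operatorname{Var}(\sum_j|D_j|)\le2mV$. Therefore, with probability $1-O(1/d)$,
$$\bar D:=\frac1m\sum_j|D_j|\ge\frac{\sqrt{\nu\mu}}3.\tag{7}$$

### B.2 Proof of Theorem 3.3

Take $\theta_\star=0$, $K=1$, $\epsilon=10^{-3}$ and
$$\gamma=\frac{12\mu}{\epsilon m\nu},\qquad R=\frac{\nu}{200\mu\gamma}\asymp\frac{d\nu^2}{\mu^2}.$$
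The upper bound on $n$ ensures $\gamma\le1/2$ and $R\ge2$. Note that $qR^2\asymp\kappa^3\nu^4d^2/n^4$.

*Step 1 (A good event).* Let $S$ count the demonstrations using an action $(j,\pm)$. Let $N_*$ and $N_\dagger$ count those using $*$ and $\dagger$. With probability at least $0.9$, (7) holds together with
$$\max_j|D_j|\le\mu,\qquad N_*+N_\dagger\le4\mu,\qquad|S-2m\mu|\le\epsilon m\nu/2.$$
Indeed, Bernstein's inequality bounds the probability that the first condition fails by $2me^{-\mu/(6\nu)}$. Chebyshev's inequality handles the other two.

On this event $\|\hat\phi\|_1\le1/4$, while $\max_a\langle\theta,\psi(a)\rangle\ge\|\theta\|_\infty/2$ for all $\theta$. So $\hat L$ is coercive. There are finitely many datasets, so for large $B_\theta$ the estimator is the unconstrained minimizer, and $\nabla J(\hat\theta)=\hat\phi$.

*Step 2 (Fitted counts).* Let $\hat S,\hat N_*,\hat N_\dagger$ be the expected counts under $P_{\hat\theta}$. Put $z=e^{-J(\hat\theta)}\le1/p_0\le2$ and $\bar\mu=\mu ze^{\gamma\hat\theta_0}$. The action $(j,\pm)$ has expected count $\bar\mu e^{\pm\hat\theta_j}$. Feature matching gives $2\bar\mu\sinh\hat\theta_j=D_j$, and therefore
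$$\hat S=\sum_j\sqrt{4\bar\mu^2+D_j^2},\qquad\hat N_*-\hat N_\dagger+\gamma\hat S=N_*-N_\dagger+\gamma S.\tag{8}$$

*Step 3 (The shared weight moves).* Suppose that $\hat N_\dagger\le\mu$. The second equation in (8) gives
$$\hat S+\hat N_*+\hat N_\dagger\le S+6\mu/\gamma\le2m\mu+\epsilon m\nu.\tag{9}$$
By convexity, $\hat S\ge m\sqrt{4\bar\mu^2+\bar D^2}$. Together with (7), this yields
$$4\bar\mu^2\le(2\mu+\epsilon\nu)^2-\nu\mu/9\le4\mu^2-\nu\mu/10,$$
and so $\bar\mu/\mu\le e^{-\nu/(80\mu)}$.

By (9), the expected count $np_0z$ of $\varnothing$ is at least $np_0-\epsilon m\nu$. Since $np_0\ge m\mu$, we get $z\ge1-\epsilon\nu/\mu\ge e^{-2\epsilon\nu/\mu}$.

These two bounds give $\gamma\hat\theta_0\le-\nu/(100\mu)$, that is, $\hat\theta_0\le-2R$. But then $\hat N_\dagger=\mu ze^{-R-\hat\theta_0}\ge\mu e^R/2>\mu$, a contradiction.

Thus $\hat N_\dagger>\mu$. As $z\le2$, this forces
$$\hat\theta_0\le-R+\log2\le-R/2.\tag{10}$$
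Hence $\|\hat\theta\|_{\mathsf H}^2\ge qR^2/8$, which proves Part 1.

*Step 4 (The fitted model is well conditioned).* By (10), both $\bar\mu$ and $\hat N_*$ are at most $2\mu$. Then (8) gives $\hat S\le5m\mu$ and $\hat N_\dagger\le6\mu+\gamma\hat S$. The actions other than $\varnothing$ therefore have total probability at most $16mq\le1/2$.

Equation (8) also gives $m(2\bar\mu+\mu)\ge\hat S\ge S-6\mu/\gamma\ge3m\mu/2$, so $\bar\mu\ge\mu/4$. Each action $(j,\pm)$ thus has expected count at least $\bar\mu^2/(\bar\mu+\mu)\ge\mu/20$. Using (6) and $\hat N_\dagger>\mu$, we conclude that $\nabla^2J(\hat\theta)\succeq(q/20)I$.

*Step 5 (All feature-matching estimators).* For each value $y$ that $\hat\phi$ takes on the good event, add an action with feature $y$ in every state and reference mass zero. This leaves $J$ unchanged.

An expert who always plays this action has $\hat\phi=y$, $\Sigma=0$ and population minimizer $\hat\theta(y)$. By Step 4, this expert has type $(\kappa,\nu,d)$, and its minimizer is interior for large $B_\theta$.

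By (10), the output of an estimator on input $y$ is at Euclidean distance at least $R/4$ from $\hat\theta(y)$ or from $0$. If the first alternative has probability at least $1/2$ for some $y$, choose the corresponding expert. Otherwise, the second alternative has probability at least $0.45$ under the original expert. In both cases the squared error is at least $qR^2/320$. ∎

### B.3 Proof of Theorem 3.4

Take $\gamma=0$, $K=R=B_\theta=10^{-3}\sqrt{m\nu/\mu}$ and $\theta_\star=Re_0$. The range of $n$ ensures $1\le R\le\sqrt m$. Put $U=R\sqrt{m\nu\mu}$, so that $K\mu R=\mu R^2=10^{-3}U$.

By Markov's and Chebyshev's inequalities, with probability at least $0.9$, (7) holds together with $\|D\|\le15\sqrt{m\nu\mu}$ and $|N_*-K\mu|\le K\mu$. For $\theta=(\theta_0,\theta')$, we have
$$F(\theta):=n\big(\hat L(\theta)-\hat L(\theta_\star)\big)=n\Lambda(\theta-\theta_\star)-\langle\theta',D\rangle-(\theta_0-R)(N_*-K\mu).$$

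Consider the feasible point $\theta=(0,R\operatorname{sign}(D)/\sqrt m)$. The inequality $\log y\le y-1$ gives
$$n\Lambda(\theta-\theta_\star)\le K\mu(e^{-R}-1+R)+2\mu\sum_{j\ge1}(\cosh\theta_j-1)\le K\mu R+2\mu R^2.$$
By (7), $\langle\theta',D\rangle\ge U/3$. Hence $F(\hat\theta)\le F(\theta)\le0.004U-U/3$.

On the other hand, $\Lambda\ge0$ gives $F(\hat\theta)\ge-15U\|\hat\theta'\|/R-0.002U$. It follows that $\|\hat\theta'\|\ge R/50$. The constraint $\|\hat\theta\|\le R$ then forces $R-\hat\theta_0\ge R/5000$. Therefore
$$\|\hat\theta-\theta_\star\|_{\mathsf H}^2\gtrsim qKR^2\asymp\frac{\nu d}n\sqrt{\frac{\kappa\nu d}n}.\qquad∎$$

### B.4 Proof of Theorem 3.5

*Step 1 (Construction).* Use a single state, an action $\varnothing$ with feature $0$, and actions $(j,\pm)$ with features $\pm e_j$ for $1\le j\le d$. Let $q=2/\kappa$ and $0<\epsilon<q$, and set
$$\lambda(\varnothing)=1-d(q+2\epsilon),\qquad\lambda(j,\pm)=\sqrt{\epsilon(q+\epsilon)},\qquad e^{2R}=(q+\epsilon)/\epsilon,\qquad B_\theta=2R\sqrt d.$$
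For $\sigma\in\{\pm1\}^d$, the parameter $\theta_\star=R\sigma$ gives probability $q+\epsilon$ to $(j,\sigma_j)$ and $\epsilon$ to $(j,-\sigma_j)$. By (6), $\mathsf H\succeq(q/2)I$.

The expert modifies this policy by moving mass $(\nu-1)q/4$ from $\varnothing$ to each other action. This preserves the feature mean, so $\theta_\star$ remains the population minimizer. Moreover $\Sigma=\mathsf H+(\nu-1)(q/2)I\preceq\nu\mathsf H$.

*Step 2 (Some sign is wrong).* Draw $\sigma$ uniformly and give the estimator a Poisson$(100n)$ number of samples. This number is at least $n$ with probability at least $0.98$. The counts of different pairs are now independent.

The expert's probabilities $\alpha_\pm$ within a pair satisfy
$$(\sqrt{\alpha_+}-\sqrt{\alpha_-})^2\le\frac{q^2}{\alpha_++\alpha_-}\le\frac4{\kappa\nu}.$$
The two hypotheses for $\sigma_j$ thus have Hellinger affinity at least $e^{-400n/(\kappa\nu)}$. Their Bayes error is at least a quarter of the squared affinity, hence at least $d^{-1/2}/4$.

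So all signs are recovered with probability at most $0.02+e^{-\sqrt d/4}\le0.1$. The same bound then holds for some fixed $\sigma$.

*Step 3 (The cost of a wrong sign).* If the output $\theta$ has $\sigma_j\theta_j\le0$, its squared parameter error is at least $qR^2/2$. It also gives $(j,\sigma_j)$ probability at most $2\sqrt{\epsilon(q+\epsilon)}$. Its excess risk is therefore
$$D_{\mathsf{KL}}(P_{\theta_\star},P_\theta)\ge-q\log\big(2\sqrt{\epsilon(q+\epsilon)}\big)-\log2.$$
Both bounds exceed $M$ for small $\epsilon$. ∎

## Appendix C: Other Estimators

### C.1 Proof of Theorem 3.6

Here $Z=\phi(\tau)-\phi^{\mathsf E}$. Let $\epsilon=1/100$ and
$$\Delta=\sup_{\|v\|_{\mathsf H}\le1}\Big|\|(Z_v)_-\|_{L^2(\hat P)}^2-\|(Z_v)_-\|_{L^2(P)}^2\Big|.$$

*Step 1 (Concentration).* We follow the chaining argument of Rudelson and Vershynin (2008). Let $z_i=\mathsf H^{-1/2}Z(\tau^i)$. Then $\|z_i\|^2\le4\kappa$ and $\|n^{-1}\sum_iz_iz_i^\top\|_{\rm op}\le1+2\Delta$.

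Given the data, consider the Rademacher average of $\langle v,z_i\rangle_-^2$ over the Euclidean unit ball. It has sub-Gaussian increments for the metric
$$2\sqrt{(1+2\Delta)/n}\;\max_i|\langle v-v',z_i\rangle|.$$
By the volume bound and the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3), the log covering number of the ball at scale $r$ in the seminorm $\max_i|\langle\cdot,z_i\rangle|$ is at most
$$\min\{d\log(1+4\sqrt\kappa/r),\;C\mathsf g^2/r^2\}.$$
Here $\mathsf g$ is the expected seminorm of a standard Gaussian vector. With $p=2+\log(nd/\kappa)$,
$$\mathsf g\le\sqrt p\,\Big(\sum_i\|z_i\|^p\Big)^{1/p}\lesssim\sqrt{p\kappa(1+2\Delta)}.$$
Symmetrization and Dudley's entropy integral, split at $r=\sqrt{\kappa/d}$, give
$$\mathbf E\Delta\lesssim\sqrt{p\kappa/n}\,\log(ed)\,(1+2\mathbf E\Delta).$$
Under the assumption on $n$, this makes $\mathbf E\Delta$ smaller than any prescribed constant. Apply Talagrand's inequality with $b=\sigma^2=4\kappa$, together with (5). With probability at least $1-\delta$, we have $\Delta\le\epsilon^2$ and $\|u\|_{\mathsf H}\le C\sqrt{\varepsilon_n}\le\epsilon$.

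*Step 2 (Feasibility).* On this event, let $\|v\|_{\mathsf H}=1$. Then $1/2\le\|v\|_{\hat\Sigma}\le2$ and $|f_v-(Z_v)_-|\le\epsilon$. The norms of $(Z_v)_-$ under $P$ and $\hat P$ differ by at most $\epsilon$. So $\theta_\star$ satisfies (2), and optimality of $\tilde\theta$ gives
$$\|\nabla J(\tilde\theta)-\nabla J(\theta_\star)\|_{\mathsf H^{-1}}\le5\|u\|_{\mathsf H}.$$

*Step 3 (Parameter error).* Let $v=\tilde\theta-\theta_\star$, $r=\|v\|_{\mathsf H}$ and $Q=P_{\tilde\theta}$. Put $Y=\log(dQ/dP)=Z_v-\Lambda(v)$. The symmetrized KL divergence satisfies
$$\Lambda(v)\le\mathbb E[Y(e^Y-1)]=\langle v,\nabla J(\tilde\theta)-\nabla J(\theta_\star)\rangle\le5\|u\|_{\mathsf H}\,r.$$
Hence $\|Y_+\|_{L^2(P)}\ge\|(Z_v)_+\|_{L^2(P)}-5\epsilon r$. By (2) and Step 2,
$$\|Y_-\|_{L^2(Q)}\ge\|(Z_v)_-\|_{L^2(Q)}\ge\|(Z_v)_-\|_{L^2(P)}-(0.2+3\epsilon)r.$$
These two norms therefore sum to at least $0.72r$. Finally, $y(e^y-1)\ge y_+^2+e^yy_-^2$ for every real $y$, so
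$$5\|u\|_{\mathsf H}\,r\ge\|Y_+\|_{L^2(P)}^2+\|Y_-\|_{L^2(Q)}^2\ge r^2/4.$$
Thus $r\le20\|u\|_{\mathsf H}$. ∎

### C.2 Proof of Proposition 3.7

The states are $\pm1$ and two absorbing states $\bot_{\pm1}$. The initial state is uniform on $\{\pm1\}$. In state $s=\pm1$, the action *stop* leads to $\bot_s$, and the action *continue* leads to a fresh uniform sign. The only nonzero feature is $\phi_T(\bot_s,\cdot)=s$. Let $\lambda$ be the counting measure and $B_\theta=1$.

The expert always continues. Then $\hat\phi=\phi^{\mathsf E}=0$, and symmetry gives $\hat\theta=\theta_\star=0$. Since $A_1=\pm1/2$, we have $\mathsf H\ge1/4$, so the instance has type $(4,1,1)$.

Let $f$ be the empirical mean of (1), and put $y=\sqrt{T/n}$. For $s=\pm1$, the derivative of $V_{t,\theta}(s)$ at $\theta=0$ is $s/2$ if $t<T$ and $0$ if $t=T$. Hence
$$f'(0)=\frac1{2n}\sum_{i=1}^n\sum_{t<T}s_t^i.$$
The signs $s_t^i$ are independent. By the central limit theorem, there is a universal $c_1\in(0,1)$ such that $|f'(0)|\ge c_1y$ with probability at least $0.95$.

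The Hessian formula of Appendix A.1, applied from each time and state, shows that $J''$ and all second derivatives of $V_{t,\theta}$ lie in $[0,1]$. The centered terms in (1) are independent, so $\mathbf E|f''(\theta)|\le1+y$ for each $\theta$.

Let $a=c_1\min\{1,y\}/100$. By Markov's inequality, with probability at least $0.95$,
$$\int_{-a}^a|f''(\theta)|\,d\theta\le40a(1+y)<c_1y.$$
When both events hold, $f'$ has no zero in $[-a,a]$. Hence $|\hat\theta^{\mathsf{MLE}}|>a$. ∎
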